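# A Short Proof of the Variance Bound for Random Edge Sampling, With the Sample Size It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The average degree $\mu$ of a graph without isolated nodes can be estimated by the harmonic mean of $n$ degrees obtained from independent random edges. Lu and Wang stated that this estimator has variance below $\mu^3/n$. Their derivation drops a Taylor remainder, and the statement is false without a condition on $n$. This paper gives a short elementary proof of the bound, with the same constant and even for the mean squared error, whenever $n\ge 50\mu(\mu+\ln\Delta)$, where $\Delta$ is the maximum degree. Counterexamples show that 50 cannot be replaced by $1/4$, so the condition is the best possible in the worst case, up to a constant factor. We also show that the variance bound holds for every $n$ if the estimator is modified by adding 4 to its denominator.

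**Keywords:** Graph sampling, Random edge, Average degree, Harmonic mean, Variance.

## 1. Introduction

A graph that is too large to download has to be studied through samples. Uniform random node (RN) sampling estimates the average degree $\mu$ poorly when a few nodes hold many of the edges. Lu and Wang [10] argued that random edge (RE) sampling avoids this difficulty. Their main result, Theorem 1 of [10], is that the harmonic mean $H$ of $n$ sampled degrees satisfies

$$\operatorname{var}(H)<\mu^3/n. \tag{1}$$

Their derivation replaces $H$ by its linearization, bounds the variance $V_1$ of the linearization, and relies on experiments for the step from $V_1$ to $\operatorname{var}(H)$. That step can fail. For every fixed $n$, there are graphs with $\mu<2$ on which $\operatorname{var}(H)$ is arbitrarily large. **Thus (1) cannot be proved as printed**, and we do not claim to prove it in that form.

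For graphs without isolated nodes and independent draws, we prove the following.

- The bound $V_1<\mu^3/n$, which is what the derivation in [10] establishes, holds for every $n$. It takes two lines.
- Inequality (1) itself holds when $n\ge50\mu(\mu+\ln\Delta)$, where $\Delta$ is the maximum degree (Theorem 1). This threshold is of the right order in the worst case (Proposition 1).
- Inequality (1) holds for every $n$ for a slightly shifted estimator (Theorem 2).

The main contribution is the proof of Theorem 1. We bound the squared error pointwise by a quartic polynomial plus an indicator, and take expectations. There is no Taylor remainder to estimate, and no tool beyond Markov's inequality is needed.

Section 2 describes the sampling model and earlier work. Section 3 proves the upper bounds, and Section 4 shows that the condition on $n$ is needed.

## 2. Background and Related Work

### 2.1. RN and RE Sampling

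Let $G$ be a graph with degrees $d_1,\dots,d_N\ge1$, average degree $\mu$ (written $\langle d\rangle$ in [10]), and maximum degree $\Delta$. Let $\gamma$ be the coefficient of variation of the degrees. The mean degree of $n$ independent uniform nodes is the RN estimator, and its variance is $\gamma^2\mu^2/n$.

An RE draw picks a uniform edge and then a uniform endpoint, so it returns node $j$ with probability $d_j/(N\mu)$. As in the calculation of [10], the draws are independent. Let $v_i$ be the reciprocal of the degree in the $i$th draw. The RE estimator is

$$H=n/S_n,\qquad S_n=v_1+\dots+v_n .$$

Our upper bounds use only that the $v_i$ are independent and identically distributed, with

$$\frac1\Delta\le v_i\le1,\qquad Ev_i=\sum_{j=1}^N\frac{d_j}{N\mu}\cdot\frac1{d_j}=\frac1\mu . \tag{2}$$

They therefore also cover the variant that keeps both endpoints of each edge. In that case $n$ counts edges, and $v_i$ is the average of the two reciprocals.

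A star with $N$ nodes shows what goes wrong with (1). If $Z\ge a$ on an event $A$ and $Z\le b<a$ on an event $B$, then, with $Z'$ an independent copy of $Z$,

$$\operatorname{var}(Z)=\tfrac12E(Z-Z')^2\ge P(A)P(B)(a-b)^2. \tag{3}$$

On the star, all draws return the centre with probability $2^{-n}$, and then $H=N-1$. With the same probability all return leaves, and then $H=1$. Hence $\operatorname{var}(H)\ge4^{-n}(N-2)^2$, while $\mu^3/n<8/n$. For each $n$, a large enough star violates (1).

### 2.2. Pertinent Work

The estimator comes from Salganik and Heckathorn [12]. The shortest rigorous analyses that we know bound the second moment of $v_i$ and conclude that $H$ is accurate with good probability. See Musco, Su and Lynch [11, Section 5.1.3], who follow Katzir et al. [9], and Beretta and Tětek [1]. The same second-moment bound is used in [10], and Section 3.1 is only a compact form of it. It controls the variance of $1/H$. We know of no earlier proof of (1) for the variance of $H$ with an explicit range of $n$.

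Treating a rare event separately from the region where an expansion is accurate is classical [5, Section 27.7]. General moment bounds for self-normalized estimators, of which $H$ is an example, appear in [2, 6]. Our tail estimate is the usual Chernoff argument [4].

Section 3.3 uses the Efron–Stein inequality [7, 13] and the familiar size-bias identity for sums. Its negative moment estimate is a variant of known bounds for shifted Bernoulli sums; see [3] and [8, Lemma 4.1].

## 3. Variance Bounds for RE Sampling

We first write the error of $H$ exactly in terms of a centred average $X$, which gives the bound on $V_1$. We then pass to the true variance with one pointwise inequality. Last, we remove the condition on $n$ by shifting the estimator.

### 3.1. The First-Order Variance

Put $\xi_i=1-\mu v_i$ and $X=\frac1n\sum_i\xi_i$, and let $\xi$ denote a copy of $\xi_i$. By (2), we have $E\xi=0$, $\xi<1$ and $|\xi|\le\mu$. Since $v_i^2\le v_i$,

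$$H-\mu=\frac{\mu X}{1-X},\qquad E\xi^2=\mu^2Ev_i^2-1\le\mu-1. \tag{4}$$

The linearized error is $\mu X$, so its variance is

$$V_1=\mu^2EX^2=\frac{\mu^2E\xi^2}{n}\le\frac{\mu^3-\mu^2}{n}. \tag{5}$$

This is the first-order bound of [10].

### 3.2. The True Variance

For $x\le1/2$,

$$(1-x)^2(1+2x+8x^2)=1+x^2(1-2x)(5-4x)\ge1 .$$

If $X>1/2$, then $\mu<H\le\Delta$. As $1+2x+8x^2$ is positive for all $x$, it follows from (4) that every sample satisfies

$$(H-\mu)^2\le\mu^2\,(X^2+2X^3+8X^4)+\Delta^2\,\mathbf 1\{X>1/2\}. \tag{6}$$

We take expectations, assuming $n\ge\mu$. We have $E\xi^3\le E\xi^2\le\mu$ and $E\xi^4\le\mu^2E\xi^2\le\mu^3$, so

$$EX^3=\frac{E\xi^3}{n^2}\le\frac{\mu^2}{n^2},\qquad EX^4=\frac{E\xi^4+3(n-1)(E\xi^2)^2}{n^3}\le\frac{4\mu^2}{n^2}.$$

For $0\le v\le1$, we have $e^{-v/2}\le1-v/2+v^2/8\le1-3v/8$. Markov's inequality then gives

$$P(X>1/2)=P\Big(S_n<\frac n{2\mu}\Big)\le e^{n/(4\mu)}\Big(1-\frac3{8\mu}\Big)^n\le e^{-n/(8\mu)} .$$

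Therefore

$$E(H-\mu)^2\le V_1+\frac{34\mu^4}{n^2}+\Delta^2e^{-n/(8\mu)}\qquad(n\ge\mu). \tag{7}$$

Now let $n\ge50\mu(\mu+\ln\Delta)$. The second term of (7) is at most $0.68\,\mu^2/n$. The number $y=e^{-n/(16\mu)}$ satisfies $y\le e^{-3}\Delta^{-2}$, and also $y\le6\mu/n$ because $e^{-t}\le1/(et)$ for $t>0$. So the third term is $\Delta^2y^2\le6e^{-3}\mu/n\le0.3\,\mu^2/n$. The two terms together are smaller than the margin $\mu^2/n$ in (5). This proves the main result.

**Theorem 1.** *For every graph without isolated nodes and every $n\ge50\mu(\mu+\ln\Delta)$, the RE estimator from $n$ independent draws satisfies*

$$\operatorname{var}(H)\le E(H-\mu)^2<\frac{\mu^3}{n}.$$

Two features of the result are worth noting. First, it accounts for the bias as well as the variance, and the maximum degree enters the condition only through its logarithm.

Second, (7) is useful well below the threshold. For the Twitter network in [10], $\mu=70.51$, $\gamma=35.95$ and $\Delta<N=41{,}652{,}230$. With $n=20{,}000$, inequality (7) guarantees a relative root mean squared error below $0.064$. The RN estimator has relative error $\gamma/\sqrt n\approx0.254$.

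Comparing Theorem 1 with the RN variance $\gamma^2\mu^2/n$ gives the corresponding form of Corollary 1 of [10].

**Corollary 1.** *Under the assumptions of Theorem 1, if $\gamma>0$, the variance of the RN estimator from $n$ nodes exceeds $(\gamma^2/\mu)\operatorname{var}(H)$.*

### 3.3. A Shifted Estimator for Every Sample Size

The failure of (1) comes from small values of $S_n$. Consider instead

$$H^+=\frac n{4+S_n}.$$

Let $m\ge0$ and $k\ge1$ be integers, with $S_0=0$. Using independence, then $v_{m+1}\le1$, and then symmetry, we get

$$\frac{m+1}{\mu}\,E\frac1{(S_m+k)^k}=E\frac{(m+1)v_{m+1}}{(S_m+k)^k}\le E\frac{(m+1)v_{m+1}}{(S_{m+1}+k-1)^k}=E\frac{S_{m+1}}{(S_{m+1}+k-1)^k}.$$

The last expression is at most $E(S_{m+1}+k-1)^{-(k-1)}$. By induction on $k$,

$$E(S_m+k)^{-k}\le\Big(\frac\mu{m+1}\Big)^k. \tag{8}$$

The Efron–Stein inequality [7, 13] concerns a square-integrable function $Z$ of independent variables. It states that $\operatorname{var}(Z)\le\frac12\sum_iE(Z-Z_i)^2$, where $Z_i$ is obtained by replacing the $i$th variable with an independent copy.

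Replacing $v_n$ by a copy $v_n'$ changes $H^+$ by at most $n|v_n-v_n'|/(4+S_{n-1})^2$. By symmetry, independence and (8),

$$\operatorname{var}(H^+)\le n^3\operatorname{var}(v_n)\,E(4+S_{n-1})^{-4}\le\frac{\mu^4\operatorname{var}(v_n)}n=V_1 .$$

Jensen's inequality and the case $k=1$ of (8) give $n/(4+n/\mu)\le EH^+\le\mu$. The bias is thus at most $4\mu^2/(n+4\mu)$ in absolute value. Its square is at most $\mu^3/n$, because $(n+4\mu)^2\ge16n\mu$. Together with (5), this proves the following.

**Theorem 2.** *For every graph without isolated nodes and every number $n\ge1$ of independent draws,*

$$\operatorname{var}(H^+)<\frac{\mu^3}n,\qquad 0\le\mu-EH^+\le\frac{4\mu^2}{n+4\mu},\qquad E(H^+-\mu)^2<\frac{2\mu^3}n .$$

## 4. Counterexamples on Constructed Graphs

This section is not needed for the upper bounds. It shows that both terms in the condition of Theorem 1 are necessary.

### 4.1. The Graphs

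For integers $k,\Delta\ge2$, let $G(k,\Delta)$ be the disjoint union of $k-1$ cliques on $\Delta+1$ nodes and a matching with $\Delta(\Delta+1)/2$ edges. Then $v_i=1$ with probability $1/k$, and $v_i=1/\Delta$ otherwise. Hence

$$\mu=\frac k{1+(k-1)/\Delta}<k .$$

The two ends of every edge have the same degree, so these examples apply whether one endpoint is kept or both. For instance, (3) gives $\operatorname{var}(H)\ge4^{-n}(\Delta-1)^2$ on $G(2,\Delta)$, which is unbounded for each fixed $n$.

Below, $k$ is large and $\Delta\ge k^4$, so $\mu=k-O(k^{-2})$. All implied constants are absolute.

### 4.2. The Term $\mu\ln\Delta$

Take $n=\lfloor(k/2)\ln\Delta\rfloor$, so that $5\le n\le\Delta/2$. With probability $(1-1/k)^n\ge e^{-2n/k}\ge1/\Delta$, no matching edge is drawn, and then $H=\Delta$. With probability at least $1/k$, some matching edge is drawn, and then $H\le n$. By (3),

$$\operatorname{var}(H)\ge\frac1\Delta\cdot\frac1k\cdot\frac{\Delta^2}4\ge\frac{k^3}4>\frac{\mu^3}n .$$

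### 4.3. The Term $\mu^2$

Take $n=k^2$. From $E\xi^j=(1-\mu)^j/k+(1-1/k)(1-\mu/\Delta)^j$ we obtain

$$E\xi^2=k-1+O(k^{-2}),\quad E\xi^3=-k^2+O(k),\quad E\xi^4=O(k^3),\quad E\xi^5=O(k^4).$$

We use the moment formulas of Section 3, together with $EX^5=\big(E\xi^5+10(n-1)E\xi^2E\xi^3\big)/n^4$. They give

$$EX^2=\frac{k-1}{k^2}+O(k^{-4}),\quad EX^3=-\frac1{k^2}+O(k^{-3}),\quad EX^4=\frac3{k^2}+O(k^{-3}),\quad EX^5=O(k^{-3}).$$

Since $X<1$, we have $X/(1-X)\ge X+X^2+X^3+X^4+X^5$. Thus

$$\operatorname{cov}(X,H/\mu)=E\frac X{1-X}\ge\frac{k+1}{k^2}+O(k^{-3}).$$

By the Cauchy–Schwarz inequality, for large $k$,

$$\operatorname{var}(H)\ge\mu^2\,\frac{\operatorname{cov}(X,H/\mu)^2}{EX^2}\ge\frac{\mu^2}n\big(k+3-O(1/k)\big)>\frac{\mu^3}n .$$

The sample size in Section 4.2 is at least $(k/3)\ln\Delta$. The larger of the two sample sizes is therefore at least $k(k+\ln\Delta)/4$, which proves the following.

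**Proposition 1.** *For all sufficiently large $k$ and all $\Delta\ge k^4$, inequality (1) fails on $G(k,\Delta)$ for some $n\ge\frac14\mu(\mu+\ln\Delta)$.*

## 5. Conclusions

The bound $\mu^3/n$ of Lu and Wang cannot hold for both the harmonic mean and all sample sizes. For independent draws from a graph without isolated nodes, either requirement can be met alone. The harmonic mean obeys the bound once $n\ge50\mu(\mu+\ln\Delta)$, by the single pointwise inequality (6). The shifted estimator obeys it for every $n$, at the price of a bias of at most $4\mu^2/n$.

The threshold is a worst-case one, and we have not optimized its constant. Particular networks may satisfy (1) at much smaller sample sizes, as the experiments in [10] suggest.
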